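\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\var}{var}

\title{\bf Mediation Analysis with Continuous Treatments under Unmeasured Mediator--Outcome Confounding and Finite-Rank Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel estimators of the natural direct and indirect effects of a continuous treatment assume that there is no unmeasured mediator--outcome confounding. We show that a continuum of doses allows this assumption to be exchanged for a structural one, without instruments or proxies. In our model, the treatment and the mediator are scalar, continuous and bounded. The treatment is unconfounded and shifts the mediator distribution monotonically. Hidden confounding adds to the outcome mean an unknown function of the mediator's conditional percentile, and the treatment--mediator interaction is a sum of $r$ products of unknown functions. The causal response is identified throughout this model exactly when an index of the mediator law exceeds $2r$. We prove that the index is infinite for generic smooth mediator laws and for exponential tilts of the uniform law, so that interactions of every finite rank are identified. Under smoothness conditions, and with the rank constant over a compact covariate space, identification implies Lipschitz stability. Under further rate conditions on the three usual nuisance functions, we obtain an estimator that does not require knowledge of $r$ and is asymptotically normal at the usual kernel rate. If confounding happens to be absent, it has the same asymptotic linear expansion as the multiply robust estimator of Xu, Sani, Shpitser and Ghassami. Within this model, protection against hidden confounding therefore costs nothing to first order.
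\end{abstract}

\section{Introduction}

Mediation analysis divides the effect of a treatment into a part that passes through an intermediate variable and a part that does not \citep{RG,Pearl}. Its main weakness is that the mediator is not randomized. Even in an experiment, an unmeasured common cause of the mediator and the outcome biases both parts. In the textbook linear model the data carry no information about this bias \citep{IKY}.

For continuous treatments, the effects form a surface indexed by two doses. It has been estimated by weighting \citep{Huber,Huang} and by kernel versions of the efficient score of Tchetgen Tchetgen and Shpitser \citep{TTS}. In particular, Xu, Sani, Shpitser and Ghassami \citep{Xu} give a multiply robust estimator that is asymptotically normal at rate $\sqrt{nh}$, where $h$ is the bandwidth; see also \citep{Zenati}. These methods rule out mediator--outcome confounding through a cross-world independence assumption. For them, the continuity of the treatment is a cost, because it makes the target irregular.

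Hidden confounding can be handled with an instrument for the mediator \citep{FH} or with proxies for the confounder \citep{Dukes}. Without such variables, the closest results in mediation analysis are those of Fulcher, Shi and Tchetgen Tchetgen \citep{Fulcher} and Sun and Ye \citep{SunYe}. They use heteroskedasticity of the mediator, as in \citep{KV,Lewbel}, and describe its effect by finitely many parameters. Recent work on regression without excluded instruments also concerns parametric effects \citep{GaoWang,TianZhi}. Escanciano, Jacho-Ch\'avez and Lewbel \citep{EJL} study identification by functional form in index models. D'Haultf\oe uille, Hoderlein and Sasaki \citep{DHS} relax the exclusion restriction by using points at which the instrument is locally irrelevant. Newey, Powell and Vella \citep{NPV} characterize identification in additive control function models by the absence of an additive functional relationship. To our knowledge, none of these results covers an unknown mediator effect that interacts with the dose through further unknown functions. Such interactions are the reason that the mediation surface is not a sum of two curves.

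In this paper, we show that the continuity of the treatment helps with both identification and estimation. We assume that confounding acts through the conditional percentile of the mediator, which is the control variable of Imbens and Newey \citep{IN}. The treatment may affect the outcome directly and may interact with the mediator, with finite rank and unknown factors. For a scalar bounded mediator whose distribution the treatment shifts monotonically, we prove the following.
\begin{itemize}
\item Under additive confounding there is an exact rank threshold for identification (Theorem~\ref{thm:id}). For generic smooth mediator laws it is infinite. For those laws the confounder may also modify the effects, provided that the conditional mean has finite tensor rank, smooth factors, and analytic dependence on the percentile (Theorem~\ref{thm:gen}).
\item Under additive confounding, constant rank and regularity conditions, identification implies Lipschitz stability. The inverse problem is therefore not ill-posed (Theorem~\ref{thm:stab}).
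\item Under the same conditions and suitable nuisance rates, the surface can be estimated at rate $\sqrt{nh}$, with valid Wald intervals (Theorem~\ref{thm:clt}). The term that corrects for not knowing the confounding function has standard deviation $O(n^{-1/2})$, which is negligible because the target is irregular. In the absence of confounding, the asymptotic variance of \citep{Xu} is attained, and a second choice of weights does at least as well (Proposition~\ref{prop:free}).
\end{itemize}

Several of our tools are borrowed. The factor two in the threshold is familiar from low-rank recovery \citep{RFP}, and the use of tangent spaces to separate two structured components follows \citep{CSPW}. Genericity rests on the derivative count of Hilbert and Ostrowski \citep{Ostrowski}. Stability of additive decompositions is usually derived from compactness of conditional expectation operators \citep{BF,BKRW}. That compactness fails here at the two ends of the mediator's range, and we replace it by a Fourier argument in a weighted space, choosing the weight as in \citep{Kondratev}. The estimator uses cross-fitting \citep{DML}, minimax balancing weights \citep{HW} and a correction for generated regressors \citep{HR}. Its first-order behavior resembles the oracle property in additive regression \citep{HM}.

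Section~\ref{sec:med} describes the causal model. Section~\ref{sec:cont} gives the identification results and the estimator, and Section~\ref{sec:asy} gives the asymptotic theory. Section~\ref{sec:disc} discusses limitations. The proofs are in the Supplementary Material.

\section{Mediation Analysis}\label{sec:med}

We observe $n$ independent copies of $O=(X,A,M,Y)$, with covariates $X\in\mathcal X$, treatment $A\in I=[0,1]$, mediator $M\in(0,1)$ and real outcome $Y$. The potential variables are $M^{(a)}$ and $Y^{(a,m)}$, and the target is
\[
\psi_0(a,a')=\E\big[Y^{(a,M^{(a')})}\big].
\]
The natural indirect effect is $\psi_0(a,a)-\psi_0(a,a')$, and the natural direct effect is $\psi_0(a,a')-\psi_0(a',a')$.

As in \citep{Xu}, let $\lambda(a,x)$ be the reciprocal of the conditional treatment density, $\alpha(a,m,x)$ the conditional mediator density, and $\gamma(a,m,x)=\E[Y\mid A=a,M=m,X=x]$. Put
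\[
F(a,m,x)=\int_0^m\alpha(a,z,x)\,dz,\qquad U^{(a)}=F(a,M^{(a)},X),
\]
and let $Q(a,\cdot,x)$ be the inverse of $F(a,\cdot,x)$. We usually suppress $x$; every function may depend on it. Norms and inner products are taken with respect to Lebesgue measure on $I$ or $I^2$, at fixed $x$. A function on $I$ is \emph{centered} if its integral is zero.

\begin{assumption}[Positivity and Relevance]\label{as:pos}
For every $x$, the treatment density is positive on $I$ and $F$ is \emph{admissible}. This means that $\alpha$ and $\partial_a\alpha$ are continuous on $I^2$, that $\alpha>0$ on $I^2$, and that $|\partial_a\logit F|$ is bounded away from zero on $I\times(0,1)$.
\end{assumption}

In particular, the mediator distribution functions at different doses never cross.

\begin{assumption}[Causal Assumptions]\label{as:id}~
\begin{enumerate}
\item {\bf Consistency and continuity.} $M=M^{(A)}$ and $Y=Y^{(A,M)}$. The processes $M^{(a)}$ and $Y^{(a,m)}$ have continuous paths on $I$ and on $I\times(0,1)$, respectively. The variables $Y$ and $Y^{(a,M^{(a')})}$, and the supremum of $|Y^{(a,m)}|$ over each compact set, are integrable.
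\item {\bf Treatment exchangeability.} The two processes are jointly independent of $A$ given $X$.
\item {\bf Stable confounding.} There is a function $\Gamma$, continuous in $(a,m)$, such that for all $a,a',m$,
\[
\E[Y^{(a,m)}\mid M^{(a')},X]=\Gamma(a,m,U^{(a')},X).
\]
\end{enumerate}
\end{assumption}

Part 3 says that a given percentile of the mediator carries the same information about mean potential outcomes at every dose. It is a conditional mean version of copula invariance; compare \citep{CFHW}. It holds, with arbitrary dependence between $\varepsilon$ and the potential outcomes, whenever $M^{(a)}$ is a function of $(a,X,\varepsilon)$ that is strictly increasing in a scalar disturbance $\varepsilon$. It also holds under the cross-world independence assumed in \citep{Xu}, in which case $\Gamma$ does not depend on the percentile. By Lemma~\ref{lem:formula},
\begin{equation}\label{eq:formula}
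\gamma(a,m)=\Gamma(a,m,F(a,m))\ \text{ a.e.},\qquad
\psi_0(a,a')=\E\int\Gamma(a,m,F(a',m))\,\alpha(a',m)\,dm .
\end{equation}

We call the confounding \emph{additive} if $\Gamma(a,m,u)=\theta(a,m)+c(u)$ with $c$ centered. Then $\theta(a,m,x)=\E[Y^{(a,m)}\mid X=x]$ is the causal response, $c$ is the confounding function, and
\begin{equation}\label{eq:add}
\gamma=\theta+c\circ F,\qquad \psi_0(a,a')=\E[\eta],\qquad \eta=\int\theta(a,m)\,\alpha(a',m)\,dm .
\end{equation}

\subsection{Estimation in the Absence of Confounding}

Let $K_h(t)=k(t/h)/h$ for a kernel $k$. If $c=0$, then $\theta=\gamma$. Theorem~1 of \citep{Xu} shows that their estimator then equals, up to $o_p\{(nh)^{-1/2}\}$, the sample mean of
\begin{equation}\label{eq:xu}
K_h(A-a)\lambda(a)\frac{\alpha(a',M)}{\alpha(a,M)}\{Y-\gamma(a,M)\}
+K_h(A-a')\lambda(a')\{\gamma(a,M)-\eta\}+\eta .
\end{equation}
If $c\ne0$, the mediation formula that it targets differs from $\psi_0(a,a')$ by $\E\int c(F(a,m))\alpha(a',m)\,dm$.

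\section{Continuous-Treatment Mediation Analysis under Confounding}\label{sec:cont}

To use \eqref{eq:add} we must separate $\theta$ from $c\circ F$, which is impossible if $\theta$ is unrestricted. The \emph{interaction rank} $\rk\Phi$ of a function $\Phi$ on $I^2$ is the least $r\in\{0,1,\dots,\infty\}$ for which
\[
\Phi(a,m)=g_0(a)+f_0(m)+\sum_{j=1}^r g_j(a)f_j(m)\quad\text{a.e.},
\]
with integrable factors; it is infinite if there is no such finite sum. For integrable $\Phi$, it is the rank of the kernel $\Phi^\circ$ obtained by centering $\Phi$ in both arguments.

Let $\mathfrak M_r$ be the model in which Assumptions~\ref{as:pos} and \ref{as:id} hold, the confounding is additive, and $\rk\theta\le r$ for almost every $x$. All factors are unknown and may depend on $x$. The usual product interaction has rank one. A polynomial of degree $r$ in the mediator, with arbitrary dose-dependent coefficients, has rank at most $r$.

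Define the \emph{separation index} of the mediator law by
\[
\rho(F)=\min\{\rk(\ell\circ F):\ \ell\in L^1(I)\text{ is not a.e.\ constant}\}.
\]
It depends only on the observed law of $M$ given $(A,X)$.

\begin{theorem}\label{thm:id}
(a) If $\rho(F)>2r$ for almost every $x$, then in $\mathfrak M_r$ the law of $O$ determines $\theta$, $c$ and $\psi_0$.

(b) Suppose there are no covariates, $F$ is admissible and $\rho(F)\le 2r$. Then two members of $\mathfrak M_r$ with mediator law $F$ have the same law of $O$ and different causal responses. If the family $\{\alpha(a',\cdot):a'\in I\}$ is complete, their natural effects also differ.
\end{theorem}

The index can be small. The model $\logit F(a,m)=f_0(m)+g_0(a)$ has $\rho=0$, and a dose-dependent mixture of two fixed laws has $\rho\le1$. If the treatment took only $J$ values, every function would have interaction rank at most $J-1$, so a binary treatment could not support even one unknown interaction. With a continuum of doses, however, a finite index is exceptional.

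Let $\mathcal F$ be the set of admissible $F\in C^\infty(I^2)$, with the $C^\infty$ topology.

\begin{theorem}\label{thm:gen}
(a) Let $\alpha(a,m)\propto\exp\{\beta(a)m\}$, where $\beta\in C^1(I)$ has nonvanishing derivative. Then $F$ is admissible and $\rho(F)=\infty$.

(b) There is a dense $G_\delta$ set $\mathcal F_0\subset\mathcal F$ on which $\rho=\infty$. Moreover, let $\xi_{ij}$ be independent and uniform on $[-1,1]$. For every $F\in\mathcal F$ and every sufficiently small $\epsilon>0$, almost surely
\begin{equation}\label{eq:pert}
F+\epsilon\, m(1-m)\sum_{i,j\ge0}4^{-i-j}\xi_{ij}\,a^im^j\in\mathcal F_0 .
\end{equation}

(c) Suppose Assumptions~\ref{as:pos} and \ref{as:id} hold and $F\in\mathcal F_0$ for every $x$. Then $\Gamma$ and $\psi_0$ are identified in the model where, for every $x$, $\Gamma(a,m,u)$ is a finite sum, of unknown length, of products $g(a)f(m)\ell(u)$ with $g,f$ smooth and $\ell$ real analytic on $(0,1)$.
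\end{theorem}

Part (c) lets the hidden confounder modify the effects of both the treatment and the mediator. For estimation, we return to additive confounding.

\medskip\noindent
\textbf{Estimation Procedure.} Fix $a,a'\in(0,1)$, an integer $s\ge2$, and constants $C_0,C_1$. Let $\mathcal C$ be the set of centered functions in $W^{s,\infty}(I)$ whose derivatives of orders $0,\dots,s$ are bounded by $C_0$. For $\vartheta\in L^2(I^2)$ of finite rank, let $G_\vartheta$ be the span of the constants and the dose factors of $\vartheta^\circ$. Let $H_\vartheta$ be the span of the constants and its mediator factors. Write $\Pi_\vartheta$ for the orthogonal projection of $L^2(I^2)$ onto $G_\vartheta^\perp\otimes H_\vartheta^\perp$.

Split the sample into a fixed number of folds of comparable size. For each fold, use the other folds to obtain $\hat\lambda,\hat\alpha,\hat\gamma$, and put $\hat F(t,m)=\int_0^m\hat\alpha(t,z)\,dz$. Then carry out the following steps at each $x$, choosing minimizers measurably.

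\begin{enumerate}
\item \emph{Decompose the regression.} Let $(\hat c,\hat\theta)$ minimize
\[
\|\hat\gamma-c_1\circ\hat F-\vartheta\|_2+\rk(\vartheta)/\log n
\]
over $c_1\in\mathcal C$ and $\vartheta\in L^2(I^2)$. Put $\tilde\theta=\hat\gamma-\hat c\circ\hat F$. Then $\hat\theta^\circ$ is a truncated singular value expansion of $\tilde\theta^\circ$.

\item \emph{Choose a local weight.} Take $\hat q(m)$ with $\|\hat q\|_\infty\le C_1$ such that $\hat d=\hat\alpha(a',\cdot)-\hat q$ is orthogonal to $H_{\hat\theta}$. Let $z_e(\Phi)$ be the centered version of $m\mapsto\int e(t)\Phi(t,m)\,dt-\Phi(a,m)$. Let $\hat e$ minimize $\|z_e(\tilde\theta)\|_2$ subject to $\int e=1$ and $\|e\|_2\le C_1$. The default choice is $\hat q=\hat\alpha(a',\cdot)$, for which $\hat d=0$ and $\hat e$ is not needed.

\item \emph{Balance the confounding directions.} For $w\in L^2(I^2)$, define
\[
\mathcal L_w(\Phi)=\int\hat q(m)\Phi(a,m)\,dm+\langle\hat e\otimes\hat d-w,\Phi\rangle .
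\]
Among all $w$ in the range of $\Pi_{\hat\theta}$ with $\|w\|_2\le C_1^3$, let $\hat w$ minimize the supremum of $|\mathcal L_w(\ell\circ\hat F)|$ over centered $1$-Lipschitz $\ell$. Put $\hat W=\hat e\otimes\hat d-\hat w$.

\item \emph{Debias.} For a weight $W(t,m)$, let
\begin{equation}\label{eq:R}
\hat R_W(t)=\frac{W(t,M)}{\hat\alpha(t,M)}\{Y-\hat\gamma(t,M)\}
-\int W(t,m)\,\partial_u\hat c(\hat F(t,m))\{1(M\le m)-\hat F(t,m)\}\,dm .
\end{equation}
Put $\hat S_1=\hat\lambda(a)\hat R_{\hat q}(a)$ and $\hat S_2=\hat\lambda(a')\{\tilde\theta(a,M)-\int\tilde\theta(a,m)\hat\alpha(a',m)\,dm\}$. The score is
\begin{equation}\label{eq:score}
\hat\varphi=K_h(A-a)\hat S_1+K_h(A-a')\hat S_2+\hat\lambda(A)\hat R_{\hat W}(A)+\mathcal L_{\hat w}(\tilde\theta).
\end{equation}
\end{enumerate}
The estimator is $\hat\psi(a,a')=n^{-1}\sum_i\hat\varphi(O_i)$, where each score is built from the folds that do not contain $i$.

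\medskip\noindent
\textbf{Remark on the weight $\hat w$.} The weight is orthogonal to every first-order change of the fitted low-rank response. At the same time, it reproduces the bias that an error in $\hat c$ would cause. It uses observations at all doses, so the third term of \eqref{eq:score} contains no kernel and has bounded variance. The main difficulty is to show that such a weight exists with bounded norm. \hfill$\diamond$

\section{Asymptotic Analysis}\label{sec:asy}

\begin{assumption}[Regularity Conditions]\label{as:reg}~
\begin{enumerate}
\item The confounding is additive. For some unknown finite $r$ and every $x$, we have $\rk\theta=r$, $\rho(F)>2r$ and $c\in\mathcal C$.
\item $\mathcal X$ is a compact metric space. The functions $1/\lambda$, $\alpha$, $\gamma$, their first two derivatives in the dose, and $\theta$ are jointly continuous on $I^2\times\mathcal X$.
\item The conditional variance $\sigma^2(a,m,x)$ of $Y$ is continuous and positive on $I^2\times\mathcal X$, and $\E[Y^4\mid A,M,X]$ is bounded.
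\end{enumerate}
\end{assumption}

By Theorem~\ref{thm:gen}(a), the condition on $\rho$ holds for every $r$ when $\alpha\propto\exp\{\beta(a,x)m\}$ with $\partial_a\beta\neq0$. The condition is purely qualitative, but it has the following quantitative consequence.

\begin{theorem}\label{thm:stab}
Under Assumptions~\ref{as:pos}--\ref{as:reg}, there are $C<\infty$ and $\epsilon_0>0$ such that the following hold for every $x$ and every $\vartheta\in L^2(I^2)$ with $\rk\vartheta\le r$.

(a) If $\|\vartheta-\theta\|_2\le\epsilon_0$, then $\|\ell\|_1\le C\|\Pi_\vartheta(\ell\circ F)\|_2$ for all centered $\ell\in L^2(I)$.

(b) For all $c_1\in\mathcal C$,
\[
\|c_1-c\|_1+\|\vartheta-\theta\|_1\le C\|\vartheta+c_1\circ F-\gamma\|_2 .
\]
\end{theorem}

Part (b) transfers the accuracy of the nuisance estimators to $\hat c$. Part (a), by duality, supplies the weight required in Step 3.

For $\phi\in\{\lambda,\alpha,\gamma\}$, let
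\[
\delta_\phi=\sup_{t\in I}\Big\{\iint(\hat\phi-\phi)^4(t,m,x)\,dm\,dP_X(x)\Big\}^{1/4},
\qquad\text{and put }\ \delta=\delta_\alpha+\delta_\gamma .
\]

\begin{assumption}[Kernel and Nuisance Rates]\label{as:rate}~
\begin{enumerate}
\item $k$ is a bounded symmetric density on $[-1,1]$, and $h\asymp n^{-\zeta}$ with $1/5\le\zeta<1$.
\item $\hat\lambda$, $\hat\alpha$, $1/\hat\alpha$ and $\hat\gamma$ are uniformly bounded, and $\hat\alpha$ is a density in $m$.
\item $\delta_\lambda=o_p(1)$ and $\sqrt{nh}\,\{\delta_\lambda\delta+\delta^{2s/(s+1)}\}=o_p(1)$.
\end{enumerate}
\end{assumption}

For $h\asymp n^{-1/5}$, it suffices that all three errors are $o_p\{n^{-(s+1)/(5s)}\}$. As $s$ grows, this approaches the threshold $n^{-1/5}$ of \citep{Xu}, although our errors are measured in a stronger norm.

Given a limit $q$ of $\hat q$, let $S_1,S_2$ be $\hat S_1,\hat S_2$ evaluated at $\lambda,\alpha,\gamma,c,\theta,q$. Define
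\[
\varphi=K_h(A-a)S_1+K_h(A-a')S_2+\eta,\qquad
\mu_j(t)=\E\big[\E(S_j\mid A=t,X)/\lambda(t,X)\big],
\]
and $D(m)=\int_m^1q(z)\,\partial_uc(F(a,z))\,dz$.

\begin{theorem}\label{thm:clt}
Suppose Assumptions~\ref{as:pos}--\ref{as:rate} hold and $C_1$ is sufficiently large. Suppose also that $\hat q\to q$ in $L^2(dm\,dP_X)$ in probability, for a fixed bounded $q$. Then, for $a,a'\in(0,1)$,
\begin{equation}\label{eq:lin}
\hat\psi(a,a')=\frac1n\sum_{i=1}^n\varphi(O_i)+o_p\{(nh)^{-1/2}\}.
\end{equation}
If $a\ne a'$, then $\sqrt{nh}\{\hat\psi(a,a')-\psi_0(a,a')-h^2B\}$ converges in distribution to $\mathcal N(0,V)$, where
\begin{align*}
B&=\tfrac12\{\mu_1''(a)+\mu_2''(a')\}\int t^2k(t)\,dt,\\
V&=\Big(\int k^2\Big)\,\E\Big[\lambda(a)\int\frac{q^2(m)\sigma^2(a,m)}{\alpha(a,m)}\,dm
+\lambda(a)\var\{D(M)\mid A=a,X\}\\
&\hspace{7em}+\lambda(a')\var\{\theta(a,M)\mid A=a',X\}\Big].
\end{align*}
In this case $\hat V=(h/n)\sum_i\{\hat\varphi(O_i)-\hat\psi\}^2$ is consistent for $V$.
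\end{theorem}

For $\zeta>1/5$ the bias is negligible, and the Wald interval with standard error $\{\hat V/(nh)\}^{1/2}$ is asymptotically valid. Since \eqref{eq:lin} also holds for $a=a'$, differences of scores give expansions for the direct and indirect effects. On the diagonal, with the default weight, $\varphi$ reduces to the dose--response score of \citep{CL}.

The default weight does not exploit the low rank, so we also consider a second choice. Let $\hat\sigma^2(a,\cdot)$ be bounded, bounded away from zero, and consistent in $L^2(dm\,dP_X)$. The \emph{least squares weight} is the unique element $\hat q$ of $(\hat\alpha/\hat\sigma^2)(a,\cdot)\,H_{\hat\theta}$ with $\hat q-\hat\alpha(a',\cdot)\perp H_{\hat\theta}$. It is replaced by the default if its supremum norm exceeds $C_1$.

\begin{proposition}\label{prop:free}
Under Assumptions~\ref{as:pos}--\ref{as:rate}, with $C_1$ sufficiently large, both weights satisfy the condition on $\hat q$ in Theorem~\ref{thm:clt}. Suppose in addition that $c=0$, which the estimator does not know.

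(a) With the default weight, $\varphi$ is exactly the score \eqref{eq:xu}.

(b) With the least squares weight, $D=0$ and $\int q^2\sigma^2(a,\cdot)/\alpha(a,\cdot)=\mathbf b^\top\Sigma^{-1}\mathbf b$. Here $\mathbf f$ is a basis of $H_\theta$, $\mathbf b=\E[\mathbf f(M)\mid A=a',X]$ and $\Sigma=\E[\mathbf f\mathbf f^\top/\sigma^2\mid A=a,X]$. For $a\neq a'$, the resulting $V$ is no larger than in (a).
\end{proposition}

The quantity $\mathbf b^\top\Sigma^{-1}\mathbf b$ is the generalized least squares variance for an analyst who knows that there is no confounding and who also knows every function of the mediator that appears in $\theta$.

\medskip\noindent
\textbf{Remark on weak confounding.} The estimator involves no preliminary test of $c=0$. The constants in the proof of \eqref{eq:lin} depend on $c$ only through the bounds in Assumptions~\ref{as:reg} and \ref{as:rate}. The expansion therefore also holds when $c$ varies with $n$, if those bounds are uniform and $\theta,\alpha,\lambda,P_X$ are fixed. This includes confounding of the same order as the standard error. \hfill$\diamond$

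\section{Discussion}\label{sec:disc}

A continuous treatment makes the mediation surface harder to estimate, but it also reveals how every percentile of the mediator moves with the dose. For generic mediator laws, no finite-rank response can imitate a function of that percentile. The information that separates the two comes from the whole sample, while the target is estimated from two small windows. This is why the correction for an unknown confounding function does not appear in the limit law.

The result exchanges one assumption for another. Every observed law in $\mathfrak M_r$ is also compatible with an unconfounded model in which $\theta=\gamma$, typically of infinite rank. The rank restriction constrains the observed law, but the data cannot establish it against this alternative. Our estimator needs consistent estimators of both $\alpha$ and $\gamma$, so it is not triply robust. The asymptotics are pointwise in $(\theta,F)$, and we have no explicit bound on the constant in Theorem~\ref{thm:stab}. It may be large for high ranks or near mediator laws of small index. The third term of \eqref{eq:score} can then matter in finite samples, which is why it is retained in $\hat V$. We have not studied finite-sample performance. Estimation in the model of Theorem~\ref{thm:gen}(c), and extensions to multivariate mediators, remain open.

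\clearpage
\begin{center}{\LARGE\bfseries Supplementary Material}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proofs}

We begin with four lemmas; Lemma~\ref{lem:key} is the main analytic step. The letter $t$ denotes a running dose.

\begin{lemma}\label{lem:formula}
Under Assumptions~\ref{as:pos} and \ref{as:id}, Equation~\eqref{eq:formula} holds.
\end{lemma}

\begin{proof}
By exchangeability, $M^{(a)}$ has density $\alpha(a,\cdot)$ given $X$ for almost every $a$, and by continuity for every $a$. Take a regular conditional law of the outcome process given $(M^{(a')},X)$. Almost surely, its mean function is continuous by dominated convergence and agrees with $\Gamma(\cdot,\cdot,U^{(a')})$ on a countable dense set, hence everywhere. We may therefore substitute $m=M^{(a')}$:
\[
\E[Y^{(a,M^{(a')})}\mid M^{(a')},X]=\Gamma(a,M^{(a')},U^{(a')}).
\]
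Taking expectations gives the second identity. Setting $a'=a$ and using consistency and exchangeability gives the first.
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $F$ be admissible, and let $\ell\in L^1(I)$ satisfy $\rk(\ell\circ F)<\infty$. After changes on null sets, $\ell\circ F=\sum_{j=1}^Jg_j\otimes f_j$, with $g_j$ continuous on $I$ and with $f_j,\ell$ continuous and integrable on $(0,1)$. If $F$ is smooth, these functions are smooth.
\end{lemma}

\begin{proof}
Take a shortest representation, so that both families of factors are linearly independent. Choose $e_i\in C_c^\infty(0,1)$ with $\int e_ig_j=1(i=j)$. Then $f_i(m)=\int e_i(t)\ell(F(t,m))\,dt$ for almost every $m$. Since $\partial_tF\neq0$, the substitution $u=F(t,m)$ turns this into $\int\kappa_i(m,u)\ell(u)\,du$. The function $\kappa_i$ is continuous, and has compact support in $u$, locally uniformly in $m$. It is smooth if $F$ is. This proves the claim for $f_i$. Integrating over $m$ instead, and using $\alpha>0$, proves it for $g_i$. Finally, for almost every $t$ we have $\ell(u)=\sum_jg_j(t)f_j(Q(t,u))$ for almost every $u$.
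\end{proof}

\begin{lemma}\label{lem:quad}
Let $\theta,\vartheta\in L^2(I^2)$ have finite rank. Let $\varsigma$ be the least positive singular value of $\theta^\circ$, with $\varsigma=\infty$ if $\theta^\circ=0$. Then $\|\Pi_\vartheta\theta\|_2\le\|\vartheta-\theta\|_2^2/\varsigma$.
\end{lemma}

\begin{proof}
View kernels as operators, and let $P_1,P_2$ project onto $G_\vartheta^\perp,H_\vartheta^\perp$. Then $P_1\vartheta^\circ=0$ and $\vartheta^\circ P_2=0$. With $(\theta^\circ)^+$ the pseudoinverse,
\[
\Pi_\vartheta\theta=P_1\theta^\circ(\theta^\circ)^+\theta^\circ P_2
=P_1(\theta-\vartheta)^\circ(\theta^\circ)^+(\theta-\vartheta)^\circ P_2 .
\]
Take Hilbert--Schmidt norms.
\end{proof}

\begin{lemma}\label{lem:key}
Let $F_n,F$ be admissible, with $\alpha_n\to\alpha$ and $\partial_t\alpha_n\to\partial_t\alpha$ uniformly. Let $\vartheta_n\to\theta$ in $L^2(I^2)$, where $\rk\vartheta_n\le\rk\theta=r<\infty$ and $\rho(F)>2r$. Then there is $C$ such that, for all large $n$ and all centered $\ell\in L^2(I)$,
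\[
\|\ell\|_1\le C\|\Pi_{\vartheta_n}(\ell\circ F_n)\|_2 .
\]
\end{lemma}

\begin{proof}
Write $G=G_\theta$ and $H=H_\theta$.

\emph{Step 1: a weighted space.} The ratios $F/m$ and $(1-F)/(1-m)$ are averages of $\alpha$. They therefore extend to positive continuous functions on $I^2$ with continuous $t$-derivatives. Hence
\[
b(t,m)=\logit F(t,m)-\logit m
\]
and $\partial_tb$ extend continuously to $I^2$, and $|\partial_tb|$ is bounded away from zero. We have $b(t,0)=\log\alpha(t,0)$ and $b(t,1)=-\log\alpha(t,1)$, so both boundary densities are strictly monotone in $t$. Distinct complex powers of either one are linearly independent, so only finitely many of them lie in the complexification $G_{\mathbb C}$. We can thus fix $p\in(1/2,1)$ with
\begin{equation}\label{eq:nonres}
\alpha(\cdot,0)^{-p+i\tau}\notin G_{\mathbb C},\qquad \alpha(\cdot,1)^{-p+i\tau}\notin G_{\mathbb C}\qquad\text{for all }\tau\in\mathbb R .
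\end{equation}
Let $\varpi(u)=\{u(1-u)\}^{2p-1}$ and $\mathcal E=L^2(I,\varpi\,du)$. Since $0<2p-1<1$, the inclusions $L^2\subset\mathcal E\subset L^1$ are continuous.

Define $T:\mathcal E\to L^2(I)\otimes\mathcal E$ by $T\ell=\ell\circ F$. In the target space, let $P_G$ and $P_H$ be the orthogonal projections onto $G\otimes\mathcal E$ and $L^2(I)\otimes H$. They commute, and we study
\begin{equation}\label{eq:N}
N=T^*(1-P_G)(1-P_H)T=T^*T-T^*P_GT-(P_HT)^*(1-P_G)(P_HT).
\end{equation}

\emph{Step 2: the three terms.} The maps $T_t\ell=\ell(F(t,\cdot))$ are uniformly bounded on $\mathcal E$, with adjoints
\[
T_t^*f(u)=f(Q(t,u))\,\omega_t(u),\qquad \omega_t(u)=\frac{\varpi(Q(t,u))}{\varpi(u)\,\alpha(t,Q(t,u))}.
\]
The function $\omega_t(u)$ is continuous and positive on $I^2$. Thus $T^*T$ is multiplication by $\omega=\int\omega_t\,dt$, whose boundary values are $\omega_-=\int\alpha(t,0)^{-2p}dt$ and $\omega_+=\int\alpha(t,1)^{-2p}dt$.

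For $f\in H$, the map sending $\ell$ to the function $t\mapsto\langle\ell,T_t^*f\rangle_{\mathcal E}$ is Hilbert--Schmidt. Hence $P_HT$, and with it the last term in \eqref{eq:N}, is compact.

For the middle term, identify $\mathcal E$ with $L^2(\mathbb R)$ through the isometry $\phi(\logit u)=\{u(1-u)\}^p\ell(u)$. With $y=\logit m$, the operator becomes
\[
T\phi(t,y)=v(t,y)\,\phi(y+b(t,y)),\qquad v=\Big\{\frac{m(1-m)}{F(1-F)}\Big\}^p .
\]
Here $v,b,\partial_tb$ are continuous on $I\times[-\infty,\infty]$, with $v(t,-\infty)=\alpha(t,0)^{-p}$ and $v(t,\infty)=\alpha(t,1)^{-p}$. For an orthonormal basis $(g_j)$ of $G$, we have $T^*P_GT=\sum_jE_j^*E_j$, where
\[
E_j\phi(y)=\int g_j(t)\,T\phi(t,y)\,dt=\int\kappa_{j,y}(z)\,\phi(y+z)\,dz .
\]
The function $\kappa_{j,y}(z)$ equals $g_jv/|\partial_tb|$ at the solution $t$ of $b(t,y)=z$, and is zero if there is no solution. It is supported in a fixed interval $[-Z,Z]$. As an element of $L^2(\mathbb R)$, it depends continuously on $(g_j,v(\cdot,y),b(\cdot,y))\in L^2\times C^0\times C^1$. For continuous $g_j$ this follows from bounded convergence, and in general from the bound $\|\kappa_{j,y}\|_2\le C\|g_j\|_2$ and density.

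Consider any operator of this form with kernels $\kappa_y$ supported in $[-Z,Z]$. By Cauchy--Schwarz, its norm is at most
\begin{equation}\label{eq:op}
(2Z)^{1/2}\sup_y\|\kappa_y\|_2 ,
\end{equation}
and its squared Hilbert--Schmidt norm is $\int\|\kappa_y\|_2^2\,dy$. By truncation in $y$, it is compact if $\|\kappa_y\|_2$ is bounded and tends to zero as $|y|\to\infty$.

\emph{Step 3: the two ends.} Let $E_j^\pm$ be the convolution operators with kernels $\kappa_{j,\pm\infty}$, and put $N_\pm=\omega_\pm-\sum_j(E_j^\pm)^*E_j^\pm$. The operator $N_-$ is a Fourier multiplier with symbol
\[
\int\alpha(t,0)^{-2p}dt-\sum_j\Big|\int g_j(t)\,\alpha(t,0)^{-p+i\tau}dt\Big|^2
=\operatorname{dist}^2\big(\alpha(\cdot,0)^{-p+i\tau},G_{\mathbb C}\big).
\]
This symbol is continuous, and is positive by \eqref{eq:nonres}. By the Riemann--Lebesgue lemma, it tends to $\omega_->0$ as $|\tau|\to\infty$. The same holds for $N_+$. Hence $N_\pm\ge\epsilon$ for some $\epsilon>0$.

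Choose $y_0>0$ such that $|\omega-\omega_\pm|\le\epsilon/2$ on $\{\pm y>y_0\}$. Let $\chi_\pm$ be the indicators of these two sets, and $\chi_0=1-\chi_--\chi_+$. By the criterion in Step 2, $E_j-E_j^-\chi_--E_j^+\chi_+$ is compact. The product $(E_j^-\chi_-)^*E_j^+\chi_+$ is also compact, because the outputs of the two operators overlap at most on a bounded interval. Therefore $N$ differs by a compact operator from
\[
\omega\chi_0+\sum_\pm\chi_\pm(N_\pm+\omega-\omega_\pm)\chi_\pm\ \ge\ \min(\inf\omega,\epsilon/2)>0 .
\]

\emph{Step 4: the kernel.} If $N\ell=0$, then $\ell\circ F\in G\otimes\mathcal E+L^2(I)\otimes H$. So $\rk(\ell\circ F)\le2r$, and $\ell$ is constant. Let $N_0$ be the rank-one positive operator with $\langle N_0\ell,\ell\rangle_{\mathcal E}=(\int\ell)^2$. Then $N+N_0$ is nonnegative, injective, and a compact perturbation of an invertible operator. By the Fredholm alternative, it is bounded below by a positive constant.

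\emph{Step 5: perturbation.} Apply $\vartheta_n^\circ$ and its adjoint to the singular functions of $\theta^\circ$. This shows that, for large $n$, the spaces $G_{\vartheta_n},H_{\vartheta_n}$ have bases converging in $L^2$ to bases of $G,H$. Define $N_n$ as in \eqref{eq:N} from $F_n$ and $\vartheta_n$, with the same $p$.

Each of the three terms converges in operator norm. For the first, the multipliers converge uniformly. For the second, use \eqref{eq:op}, the continuity of $\kappa_{j,y}$, and the compactness of $[-\infty,\infty]$. For the third, $T_{n,t}^*f_n\to T_t^*f$ in $\mathcal E$ whenever $f_n\to f$, boundedly in $t$, which gives Hilbert--Schmidt convergence.

Hence $N_n+N_0$ is bounded below uniformly for large $n$. For centered $\ell$, we obtain $\|\ell\|_1^2\le C\langle N_n\ell,\ell\rangle_{\mathcal E}$. This quadratic form is the squared weighted distance from $\ell\circ F_n$ to $G_{\vartheta_n}\otimes\mathcal E+L^2(I)\otimes H_{\vartheta_n}$. Since $\varpi\le1$, it is at most $\|\Pi_{\vartheta_n}(\ell\circ F_n)\|_2^2$.
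\end{proof}

\subsection{Proof of Theorem \ref{thm:id}}

(a) Suppose $\theta_1+c_1\circ F=\theta_2+c_2\circ F$. Then $\rk\{(c_1-c_2)\circ F\}\le2r$, so $c_1-c_2$ is constant. It is centered, and therefore zero. Thus $\theta_1=\theta_2$ almost everywhere, and everywhere by continuity. Equation~\eqref{eq:add} then determines $\psi_0$.

(b) Take a centered $\ell\ne0$ with $\rk(\ell\circ F)\le2r$. By Lemma~\ref{lem:smooth}, we can split its products into two groups and write $\ell\circ F=\theta_1-\theta_2$, where each $\theta_i$ has rank at most $r$ and continuous integrable factors. Let $A,U,\varepsilon$ be independent, with $U$ uniform and $\varepsilon$ standard normal, and put $M^{(a)}=Q(a,U)$. The two specifications
\[
Y^{(a,m)}=\theta_1(a,m)+\varepsilon,\qquad Y^{(a,m)}=\theta_2(a,m)+\ell(U)+\varepsilon
\]
belong to $\mathfrak M_r$ and produce the same observations. Their surfaces differ by $\int\ell(F(a,m))\alpha(a',m)\,dm$. This is zero for $a'=a$. Under completeness it is nonzero for some $a'$, so the natural effects differ. \qed

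\subsection{Proof of Theorem \ref{thm:gen}}

(a) Use $t=\beta(a)$ as the dose, which does not change ranks. Then $F(t,m)=(e^{tm}-1)/(e^t-1)$, with $F(0,m)=m$. We have
\[
\partial_t\logit F=\E_t[M\mid M\le m]-\E_t[M\mid M>m].
\]
This extends to a continuous, strictly negative function for $m\in[0,1]$, so $F$ is admissible.

Suppose $\ell$ is nonconstant and $\Phi=\ell\circ F$ is a sum of $J$ products. By Lemma~\ref{lem:smooth}, $\ell$ and the factors are smooth. At an interior dose, the $J+1$ functions $\partial_t^j\Phi(t,\cdot)$, $0\le j\le J$, are linearly dependent. This is a linear differential equation for $\ell$ with analytic coefficients. Its leading coefficient is a nonzero multiple of a power of $\partial_tF$, and so does not vanish. Hence $\ell$ is real analytic on $(0,1)$, and $\Phi$ is real analytic on $\mathbb R\times(0,1)$. Its minors of order $J+1$ therefore vanish for all real doses.

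We can now repeat the argument at $t=0$. There every $\partial_t^jF(0,m)$ is a polynomial, and $\partial_tF(0,m)=-m(1-m)/2$. So $\ell$ solves a linear equation with polynomial coefficients whose leading coefficient has no zeros other than $0$ and $1$. It extends holomorphically to the simply connected domain $\Omega$ obtained by deleting from $\mathbb C$ the two downward vertical rays starting at $0$ and $1$.

Choose $t_0,\dots,t_J>0$ with pairwise irrational ratios. There is a nontrivial relation
\[
\sum_jd_j\,\ell(F(t_j,m))=0\qquad\text{on }(0,1).
\]
Each $F(t_j,\cdot)$ maps the strip $0<\operatorname{Im}m<\pi/\max_jt_j$ into the upper half-plane, so the relation persists on this strip. Let $\operatorname{Re}m\to-\infty$. Then $F(t_j,m)$ tends to $u_j=-1/(e^{t_j}-1)\in\Omega$. As $\ell$ is nonconstant,
\[
\ell(F(t_j,m))=\ell(u_j)+\{b_j+o(1)\}e^{n_jt_jm}
\]
for some $b_j\ne0$ and integer $n_j\ge1$. Passing to the limit shows that the constant terms cancel. The exponents $n_jt_j$ are distinct, so the smallest one with $d_j\ne0$ cannot cancel. This is a contradiction.

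\medskip
(b) Let $\Delta(t,m,u)=\sum_{j=1}^Jg_j(t)f_j(m)\ell_j(u)$ have smooth factors. Suppose that, over some open set, $\Delta=0$ and $\partial_u\Delta\ne0$ on the graph $u=F(t,m)$. Implicit differentiation expresses each partial derivative of $F$ of order $1,\dots,6J$ as a universal rational function of the derivatives of $g_j,f_j,\ell_j$ of orders $0,\dots,6J$. The denominators are powers of $\partial_u\Delta$.

These are $3J(6J+3)$ rational functions of $3J(6J+1)$ variables, so they are algebraically dependent. There is thus a nonzero polynomial $\mathcal P_J$, depending only on $J$, that vanishes at the derivatives of $F$ throughout the open set.

Let $\mathcal F_0$ consist of those $F\in\mathcal F$ for which, for every $J$, this polynomial expression is nonzero at every rational point of $(0,1)^2$. It is a $G_\delta$ set. By construction, every $F\in\mathcal F_0$ has the following property:
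\begin{equation}\label{eq:prop}
\text{if a finite sum $\Delta$ as above vanishes on the graph of $F$, then so does $\partial_u\Delta$.}
\end{equation}
If $\ell\circ F$ has finite rank, Lemma~\ref{lem:smooth} lets us apply \eqref{eq:prop} to $\Delta=\ell(u)-\sum_jg_j(t)f_j(m)$. It follows that $\ell$ is constant, so $\rho(F)=\infty$.

Admissibility is preserved by small $C^2$ perturbations that vanish at $m=0$ and $m=1$; see Step 1 of Lemma~\ref{lem:key}. So the function in \eqref{eq:pert} belongs to $\mathcal F$ for small $\epsilon$. Fix $J$ and a rational interior point, and condition on the $\xi_{ij}$ with $i+j>6J$. Since $m(1-m)\neq0$ at that point, the derivatives of orders $0,\dots,6J$ there are an invertible affine function of the remaining $\xi_{ij}$. They therefore avoid the zero set of $\mathcal P_J$ almost surely. A countable union proves \eqref{eq:pert}, and letting $\epsilon\to0$ shows that $\mathcal F_0$ is dense.

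\medskip
(c) By \eqref{eq:formula}, the difference $\Delta$ of two candidates for $\Gamma$ vanishes on the graph of $F$. By \eqref{eq:prop} and induction, so does $\partial_u^j\Delta$ for every $j$. For fixed $(t,m)$, the analytic function $\Delta(t,m,\cdot)$ then has a zero of infinite order, so it vanishes identically. Thus $\Gamma$ is identified, and \eqref{eq:formula} gives $\psi_0$. \qed

\subsection{Proof of Theorem \ref{thm:stab}}

By continuity and compactness, the least positive singular value of $\theta^\circ$ is bounded below by some $\varsigma>0$, uniformly in $x$.

(a) If the claim fails, there are $x_n$, functions $\vartheta_n$ of rank at most $r$, and centered $\ell_n$, such that
\[
\|\vartheta_n-\theta_{x_n}\|_2\le1/n,\qquad \|\ell_n\|_1>n\|\Pi_{\vartheta_n}(\ell_n\circ F_{x_n})\|_2 .
\]
Along a subsequence $x_n\to x$, and this contradicts Lemma~\ref{lem:key}.

(b) We show that $\|\ell\|_1\le C\|\theta+\ell\circ F-\vartheta\|_2$ for all $\ell\in\mathcal C-\mathcal C$. Taking $\ell=c-c_1$ and using $\|\ell\circ F\|_1\le C\|\ell\|_1$ then gives (b).

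Otherwise there are sequences for which $d_n=\|\theta_{x_n}+\ell_n\circ F_{x_n}-\vartheta_n\|_2$ is $o(\|\ell_n\|_1)$, with $\ell_n\ne0$. By compactness and the Arzel\`a--Ascoli theorem, we may assume that $x_n\to x$ and that $\ell_n\to\ell$ uniformly. Then $\vartheta_n\to\theta_x+\ell\circ F_x$ in $L^2$, and this limit has rank at most $r$. Since $\rho(F_x)>2r$, we get $\ell=0$.

So (a) applies for large $n$. Together with $\Pi_{\vartheta_n}\vartheta_n=0$ and Lemma~\ref{lem:quad}, it gives
\[
\|\ell_n\|_1\le C\big(d_n+\|\vartheta_n-\theta_{x_n}\|_2^2\big)
\le C\big(d_n+d_n^2+\|\ell_n\|_\infty\|\ell_n\|_1\big)=o(\|\ell_n\|_1),
\]
which is a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:clt}}

Fix one fold and condition on its training data. Constants implicit in $\lesssim$ do not depend on $n$, $x$ or the training data. Write $\Delta\phi=\hat\phi-\phi$, $\ell=c-\hat c$, $\nu=s/(s+1)$, and
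\[
\epsilon(x)=\|\Delta\gamma\|_2+\|\Delta\alpha\|_2+\sum_{t\in\{a,a'\}}\big\{\|\Delta\gamma(t,\cdot)\|_2+\|\Delta\alpha(t,\cdot)\|_2\big\}.
\]
Then $\E\,\epsilon^4(X)\lesssim\delta^4$. Note also that $|\Delta F(t,m)|\le\|\Delta\alpha(t,\cdot)\|_1$.

Call $x$ \emph{good} if $(1+C_0)\epsilon(x)<1/\log n$. By Markov's inequality and Assumption~\ref{as:rate}, the remaining values of $x$ have probability
\begin{equation}\label{eq:bad}
O(\delta^4\log^4n)=o_p\{(nh)^{-1/2}\}.
\end{equation}

\noindent\textbf{The decomposition at good $x$.} The true pair $(c,\theta)$ has residual norm at most $(1+C_0)\epsilon$ in Step 1. Comparing objectives gives $\rk\hat\theta\le r$ and
\[
\|\tilde\theta-\hat\theta\|_2\le(1+C_0)\epsilon+(r-\rk\hat\theta)/\log n .
\]
Also $\|\hat\theta+\hat c\circ F-\gamma\|_2\le\|\tilde\theta-\hat\theta\|_2+(1+C_0)\epsilon$. By Theorem~\ref{thm:stab}(b), $\|\ell\|_1\lesssim1/\log n$. As $\ell$ is bounded, $\|\hat\theta-\theta\|_2\to0$ uniformly over good $x$. For large $n$ this distance is below $\min(\varsigma,\epsilon_0)$, which forces $\rk\hat\theta=r$. The same bounds now give $\|\ell\|_1\lesssim\epsilon$.

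Compare $\ell$ with its Taylor polynomial on intervals of length $\iota\le1$. This yields
\[
\|\partial_u^j\ell\|_\infty\lesssim\iota^{-j-1}\|\ell\|_1+\iota^{s-j},\qquad j=0,1.
\]
With $\iota=\epsilon^{1/(s+1)}$, we obtain
\begin{equation}\label{eq:rates}
\|\ell\|_\infty+\|\hat\theta-\theta\|_2+\|\tilde\theta-\theta\|_2+\|(\tilde\theta-\theta)(a,\cdot)\|_2\lesssim\epsilon^\nu,
\qquad \|\partial_u\ell\|_\infty\lesssim\epsilon^{2\nu-1}.
\end{equation}

\noindent\textbf{The weights at good $x$.} We claim that
\begin{equation}\label{eq:L}
\mathcal L_{\hat w}(\theta+\ell\circ F)=\int\theta(a,m)\,\hat\alpha(a',m)\,dm+O(\epsilon^{2\nu}).
\end{equation}
Since $\hat d$ is centered, the left side minus the integral is exactly
\[
\langle z_{\hat e}(\theta),\hat d\rangle-\langle\hat w,\theta\rangle+\mathcal L_{\hat w}(\ell\circ F).
\]
We bound the three terms in turn.

If $\int e=1$, then $z_e(\theta)=(\theta^\circ)^*e-\theta^\circ(a,\cdot)$, which lies in the range of $(\theta^\circ)^*$ because $\theta$ is continuous. In particular, $z_e(\theta)=0$ for some $e$ with $\int e=1$ and $\|e\|_2\le1+\|\theta^\circ(a,\cdot)\|_2/\varsigma$. This $e$ is feasible for large $C_1$. By \eqref{eq:rates} and the optimality of $\hat e$, we get $\|z_{\hat e}(\theta)\|_2\lesssim\epsilon^\nu$. So $z_{\hat e}(\theta)=(\theta^\circ)^*g$ with $\|g\|_2\lesssim\epsilon^\nu$. Since $\hat\theta^\circ\hat d=0$,
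\[
|\langle z_{\hat e}(\theta),\hat d\rangle|=|\langle g,(\theta-\hat\theta)^\circ\hat d\rangle|\lesssim\epsilon^{2\nu}.
\]

For the second term, Lemma~\ref{lem:quad} gives $|\langle\hat w,\theta\rangle|\le C_1^3\|\Pi_{\hat\theta}\theta\|_2\lesssim\epsilon^{2\nu}$.

For the third, let $\phi\in L^2(I)$ be centered. By Theorem~\ref{thm:stab}(a), with constants that do not depend on $C_1\geq1$,
\[
|\mathcal L_0(\phi\circ F)|\le CC_1^2\|\phi\|_1\le C'C_1^2\|\Pi_{\hat\theta}(\phi\circ F)\|_2 .
\]
By the Riesz representation theorem, there is $w$ in the range of $\Pi_{\hat\theta}$ with $\|w\|_2\le C'C_1^2$ and $\mathcal L_w(\phi\circ F)=0$ for all such $\phi$. It is feasible in Step 3 once $C_1\ge C'$. For any feasible weight and any $1$-Lipschitz $\phi$, exchanging $F$ and $\hat F$ changes the functional by $O(\epsilon)$. The minimum in Step 3 is therefore $O(\epsilon)$, and
\[
|\mathcal L_{\hat w}(\ell\circ F)|\lesssim\epsilon\|\partial_u\ell\|_\infty\lesssim\epsilon^{2\nu}.
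\]
This proves \eqref{eq:L}.

\medskip
\noindent\textbf{The conditional mean.} At every $x$, Taylor's theorem gives
\[
\theta+\ell\circ F-\tilde\theta=-\Delta\gamma+\partial_u\hat c(\hat F)\,\Delta F+O(|\Delta F|^2).
\]
Taking the conditional expectation in \eqref{eq:R}, we obtain
\begin{equation}\label{eq:mean1}
\frac{\hat\lambda(t)}{\lambda(t)}\E[\hat R_W(t)\mid A=t,X]
=\int W\,(\theta+\ell\circ F-\tilde\theta)\,dm+O\Big(\int|W|\,\Xi\,dm\Big),
\end{equation}
where the integrands are evaluated at dose $t$ and
\[
\Xi=(|\Delta\lambda|+|\Delta\alpha|+|\Delta F|)(|\Delta\gamma|+|\Delta F|).
\]
We use \eqref{eq:mean1} with $W=\hat q$ at $t=a$, and with $W=\hat W$ integrated over $t$. In both cases, H\"older's inequality bounds the expectation of the remainder by $O\{(\delta_\lambda+\delta)\delta\}$. At good $x$, \eqref{eq:rates} also gives
\begin{equation}\label{eq:mean2}
\frac{\E[\hat S_2\mid A=a',X]}{\lambda(a')}
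=\int\theta(a,m)(\alpha-\hat\alpha)(a',m)\,dm+O\big(|\Delta\lambda(a')|\epsilon+\epsilon^{1+\nu}\big).
\end{equation}
Add these three contributions to $\mathcal L_{\hat w}(\tilde\theta)$, and apply \eqref{eq:L}. The main terms sum to $\eta$. At the other values of $x$ all terms are bounded, so \eqref{eq:bad} applies. Define $\hat\mu_j$ like $\mu_j$, with $\hat S_j$ in place of $S_j$. We have shown that
\begin{equation}\label{eq:unsm}
\hat\mu_1(a)+\hat\mu_2(a')+\E\big[\hat\lambda(A)\hat R_{\hat W}(A)+\mathcal L_{\hat w}(\tilde\theta)\big]-\psi_0
=O(\delta_\lambda\delta+\delta^{2\nu}+\delta^4\log^4n),
\end{equation}
which is $o_p\{(nh)^{-1/2}\}$.

Each difference $\hat S_j-S_j$ has the form $u_0(M,X)+u_1(M,X)Y$. The coefficients are bounded. They tend to zero in $L^2(dm\,dP_X)$ in probability, by \eqref{eq:bad}, \eqref{eq:rates} and the convergence of $\hat q$. By Assumption~\ref{as:reg}, it follows that $\sup_t|\hat\mu_j''-\mu_j''|=o_p(1)$. Since $\mu_1(a)=0$ and $k$ is symmetric,
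\[
\E[K_h(A-a)(\hat S_1-S_1)]=\int K_h(t-a)(\hat\mu_1-\mu_1)(t)\,dt=\hat\mu_1(a)+o_p(h^2).
\]
The same holds for $\hat S_2$ at $a'$. Combining this with \eqref{eq:unsm} and $nh^5=O(1)$ gives $\E[\hat\varphi-\varphi]=o_p\{(nh)^{-1/2}\}$.

\medskip
\noindent\textbf{The conditional variance.} The last two terms of \eqref{eq:score} have bounded second moments, because $\|\hat W\|_2$ is bounded. Hence
\begin{equation}\label{eq:second}
h\,\E[(\hat\varphi-\varphi)^2]=o_p(1)+O(h).
\end{equation}
The conditional Chebyshev inequality, applied to each fold, now proves \eqref{eq:lin}.

\medskip
\noindent\textbf{Asymptotic normality.} A Taylor expansion of $\mu_1$ and $\mu_2$ gives $\E\varphi=\psi_0+h^2B+o(h^2)$. For $a\ne a'$, the two kernel windows are eventually disjoint. Moreover,
\[
S_1=\lambda(a)\Big[\frac{q(M)}{\alpha(a,M)}\{Y-\gamma(a,M)\}-\big\{D(M)-\E[D(M)\mid A=a,X]\big\}\Big],
\]
and its two parts are uncorrelated given $A=a$ and $X$. By continuity in the dose, $h\,\E\varphi^2\to V$ and $h\var(\varphi)\to V$. Since $\E\varphi^4=O(h^{-3})$ and $nh\to\infty$, Lyapunov's theorem gives the normal limit.

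The same fourth moment bound gives $(h/n)\sum_i\varphi^2(O_i)\to V$ in probability. Finally, \eqref{eq:second}, the triangle inequality and $h\hat\psi^2=o_p(1)$ give $\hat V\to V$. \qed

\subsection{Proof of Proposition \ref{prop:free}}

The default weight converges to $q=\alpha(a',\cdot)$. If $c=0$, then $\theta=\gamma$ and $D=0$, and $\varphi$ is \eqref{eq:xu}. This proves (a).

At good $x$ and for large $n$, $\hat\theta^\circ$ is the rank-$r$ truncation of the bounded kernel $\tilde\theta^\circ$, and its positive singular values are at least $\varsigma/2$. Its singular functions are therefore uniformly bounded, as are those of $\theta^\circ$. By \eqref{eq:rates}, $H_{\hat\theta}$ and $H_\theta$ have orthonormal bases $\hat{\mathbf f}$ and $\mathbf f$ at $L^2$ distance $O(\epsilon^\nu)$. The least squares weight is
\[
\hat q=\frac{\hat\alpha(a,\cdot)}{\hat\sigma^2(a,\cdot)}\,\hat{\mathbf f}^\top
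\Big(\int\frac{\hat\alpha(a,m)}{\hat\sigma^2(a,m)}\hat{\mathbf f}\hat{\mathbf f}^\top dm\Big)^{-1}\int\hat{\mathbf f}\,\hat\alpha(a',m)\,dm ,
\]
and the eigenvalues of the inverted matrix are bounded away from zero. So $\hat q$ is bounded at good $x$ by a constant that does not depend on $C_1$. With \eqref{eq:bad}, it converges in $L^2(dm\,dP_X)$ in probability to
\[
q=(\alpha/\sigma^2)(a,\cdot)\,\mathbf f^\top\Sigma^{-1}\mathbf b .
\]
Substitution gives $\int q^2\sigma^2(a,\cdot)/\alpha(a,\cdot)=\mathbf b^\top\Sigma^{-1}\mathbf b$.

Finally, $\alpha(a',\cdot)-q$ is orthogonal to $H_\theta$, which contains $q\,(\sigma^2/\alpha)(a,\cdot)$. By Pythagoras' theorem in $L^2$ with weight $(\sigma^2/\alpha)(a,\cdot)$, the integral for $q$ is no larger than the one for $\alpha(a',\cdot)$. When $c=0$, the other terms of $V$ do not depend on the weight. This proves (b). \qed

\end{document}
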